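\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\begin{center}
{\Large\textbf{Sharp Error Rates for Online Score Estimation in\\[0.2cm] Continuous-Time State Space Models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study online particle estimation of the score of a hidden $d$-dimensional diffusion that is observed in continuous time. With $N$ particles, Euler step $\Delta$ and horizon $T$, the standard forward-only smoother has been expected to blow up as $\Delta\to0$. We prove that it does not, provided the diffusion coefficient is known, and we determine what happens instead. For an elliptic signal on the torus, any parameter that enters only the drift, and $T$ up to a multiple of $N$, its mean square error has exact order
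$$
\frac TN\,\min\Big\{T,\ 1+\frac1{N\Delta^{d/2}}\Big\}.
$$
We then construct a smoother in which each particle exchanges information with a single partner. It costs $\mathcal O(N\Delta^{-1})$ per unit time and allows the parameter to enter the diffusion coefficient. It estimates the score increments with mean square error $\mathcal O(N^{-1})$, uniformly in both time and mesh. The results hold for the unbounded likelihoods of continuous-time data, and for misspecified models.\\
\noindent\textbf{Keywords}: Score Function, Particle Smoothing, Partially Observed Diffusions, Time-Uniform Bounds.\\
\noindent\textbf{AMS subject classifications}: 65C05, 65C35, 60G35, 60H35, 62M05
\end{abstract}

\section{Introduction}

This article concerns a diffusion that is observed only through a second, noisy diffusion. Online maximum likelihood for such a model is driven by the increments of the score, the gradient of the log-likelihood. In practice the score is estimated with $N$ particles on a time grid of mesh $\Delta$. One would like an estimator whose cost is linear in $N$, and whose accuracy survives both a long horizon $T$ and a fine mesh.

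For a fixed mesh the theory is well developed. Following the ancestral lines of a particle filter gives a variance of order $T^2/N$ \cite{poyia}. The forward-only smoother of \cite{backward} averages over all possible ancestors. Under strong mixing it achieves $T/N$ for $T\le N$, and time-uniform errors for the filter derivative \cite{backward,uniform,dubarry}. The constants in these results involve the ratio of the largest to the smallest value of the transition density, and for one Euler step this ratio diverges as $\Delta\to0$.

Beskos, Crisan, Jasra, Kantas and Ruzayqat \cite{source} examined this difficulty. They apply the forward-only smoother to the Euler scheme, which we call the \emph{direct method}, and conjecture a mean square error (MSE) of at most $C(N^{-1}+\Delta)$. They also expect that $C$ can explode as the mesh is refined. This leads them to a smoother built on diffusion bridges, at cost $\mathcal O(N^2\Delta^{-1})$ per unit time, whose error bounds are likewise left to later work.

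Our first result identifies the true effect of the mesh on the direct method. In the model of \cite{source} the constant does not explode. What is lost on a fine mesh is the linear growth in time. The MSE is of order $T\tau/N$, where $\tau=\min\{T,1+(N\Delta^{d/2})^{-1}\}$, and we prove matching upper and lower bounds. The effect is invisible in the central limit theorem, because $\tau\to1$ as $N\to\infty$.

Our second result removes the factor $\tau$. We keep the ordinary bootstrap filter and arrange its particles in pairs. Each particle computes one extra path, which starts at its partner and is steered to its own end point. This doubles the number of Euler steps, and it gives errors that are uniform in time and mesh.

Several earlier ideas enter this construction. That two ancestors per particle can suffice was found in \cite{paris}, and occasional backward steps are analyzed in \cite{ada}. The closest work is that of Dau and Chopin \cite{dau}, who obtain linear-cost smoothers from Metropolis steps and from couplings, the latter also for discretized diffusions. Their stability theorem assumes two-sided bounds on densities and potentials, and they note that their coupling method does not, as it stands, estimate the score. Bridge-based smoothers for discrete observations are developed in \cite{yonekura,stanton}, and offline unbiased score estimators in \cite{heng,ballesio}. Our steering is a discrete form of the coupling by change of measure in \cite{wang}. The averaging weights are the balance heuristic of \cite{veach}, and for parameters in the diffusion coefficient we use Malliavin weights as in \cite{fournie,gobet}. We know of no earlier matching bounds in $(N,\Delta,T)$, and of no online score estimator for this model that is proved to be stable in both time and mesh.

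\subsection{Contributions and Organization}

The contributions are these.
\begin{itemize}
\item The bound conjectured in \cite{source} for the direct method holds on $\R^d$, with a constant independent of the mesh (Theorem \ref{thm:fixed}).
\item On the torus we find the exact order of its MSE (Theorem \ref{thm:direct}). A parameter in the diffusion coefficient costs a further factor $\Delta^{-1}$ (Corollary \ref{cor:sigma}).
\item We give a smoother of cost $\mathcal O(N\Delta^{-1})$ that suffers from neither loss (Theorem \ref{thm:paired}).
\end{itemize}
The long-time results come from one balance equation for the empirical variance of the statistics carried by the particles. Backward averaging appears in it as an explicit dissipation term, which we estimate from above and below.

Section \ref{sec:problem} sets out the model and a general form of the smoother. Sections \ref{sec:direct} and \ref{sec:paired} treat the direct and paired methods. The proofs are in the appendices.

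\subsection{Notation}

The torus is $\T^d=\R^d/\mathbb Z^d$, and $A^*$ is the transpose of $A$. For a function, $\|\varphi\|$ is the supremum norm and $\osc(\varphi)=\sup\varphi-\inf\varphi$. For a random variable, $\|\cdot\|_r$ is the $\mathbb L_r$ norm. The expectation $\E$ is over both the data and the simulation. Constants $c,C\in(0,\infty)$ may change from line to line. They may depend on the model and on a moment order, but never on $N$ or the mesh. They depend on $T$ only in Theorem \ref{thm:fixed}, its proof and \eqref{eq:bias}.

\section{Problem Formulation}\label{sec:problem}

\subsection{Preliminaries}

The model is
$$
dY_t=h_\theta(X_t)dt+dB_t,\qquad dX_t=b_\theta(X_t)dt+\sigma_\theta(X_t)dW_t,\qquad X_0=x_*,
$$
where $B,W$ are independent Brownian motions and $\sigma_\theta$ is $d\times d$. The algorithms treat the coordinates of the score separately, so we take $\theta$ scalar. We fix its value and usually omit it. The conditions on the coefficients below are to hold uniformly near this value.

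\begin{itemize}
\item[(\textbf{D1})] The functions $b,\sigma,h$ are continuously differentiable in $\theta$. They and their $\theta$-derivatives are bounded and Lipschitz in $x$, and $a=\sigma\sigma^*$ is uniformly elliptic. The data satisfy $dY_t=H_tdt+dB_t$, where, for some filtration $(\mathcal F_t)$, $B$ is a Brownian motion and $H$ is progressively measurable and bounded.
\item[(\textbf{D2})] The coefficients are $\mathbb Z^d$-periodic, and the signal is regarded as a process on $\T^d$.
\item[(\textbf{D3})] The coefficients have bounded continuous derivatives in $(\theta,x)$ up to order three.
\end{itemize}
Under (D1) the data may come from another parameter value or another model. Assumption (D2) supplies the forgetting needed for long horizons. We use (D3) only for the paired method when $\sigma$ depends on $\theta$.

\subsection{Discretized Model}

Let $l\ge2$, $n=2^l$ and $\Delta=1/n$. We work with blocks of unit length. Given $x$ and independent $\omega_0,\dots,\omega_{n-1}\sim\mathcal N_d(0,\Delta I)$, put
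\begin{equation}\label{eq:euler}
x_0=x,\qquad x_{j+1}=x_j+b(x_j)\Delta+\sigma(x_j)\omega_j .
\end{equation}
We write $\Ex_x$ for expectation over $\omega$ with the data fixed. The Gaussian density of one step is $\tilde m$. The density of one step on the state space is $m$; it equals $\tilde m$ on $\R^d$ and its periodization on $\T^d$. The likelihood of the block $[k,k+1]$ is
$$
G_k=\prod_{j=0}^{n-1}g_{k,j}(x_j),\qquad
g_{k,j}(x)=\exp\Big\{h(x)^*(Y_{k+(j+1)\Delta}-Y_{k+j\Delta})-\tfrac\Delta2|h(x)|^2\Big\}.
$$
Joining $T$ blocks, starting from $x_*$, gives the discretized score $S^l_T=\partial_\theta\log\Ex[\prod_{k<T}G_k]$. We call functions $\Lambda_k(x,\omega)$ \emph{score weights} if, for every $T$,
\begin{equation}\label{eq:weight}
S_T^l=\frac{\Ex\big[(\sum_{k<T}\Lambda_k)\prod_{k<T}G_k\big]}{\Ex\big[\prod_{k<T}G_k\big]} .
\end{equation}
Fisher's identity provides the weights
\begin{equation}\label{eq:fisher}
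\Lambda_k=\sum_{j=0}^{n-1}\partial_\theta\log\{g_{k,j}(x_j)\tilde m(x_j,x_{j+1})\},
\end{equation}
where the path is held fixed in the derivative.

When $\sigma$ is free of $\theta$, \eqref{eq:fisher} is the additive functional of \cite{source}. In that case, for data from the model, \cite[Theorem 3.1]{source} states that the continuous-time score $S_T$ satisfies, for each $r\ge1$ and $T$,
\begin{equation}\label{eq:bias}
\|S_T^l-S_T\|_r\le C\Delta^{1/2}.
\end{equation}
Our subject is the other part of the error, the difference between a particle estimate and $S^l_T$.

\subsection{Particle Smoothing}

At time $k$ the particles have positions $x^1,\dots,x^N$ and carry real statistics $F^1,\dots,F^N$. The indices are divided into groups. For each group $I$ we describe a block by a variable $u$, in a space with reference measure $\nu$, in such a way that \emph{the end point $e(u)$ does not depend on which member of the group the block starts from}. Precisely, for each $j\in I$ we require a $\nu$-density $m^j$ and functions $G^j,\Lambda^j$ with the following property: if $u\sim m^j$, then $(G^j(u),\Lambda^j(u),e(u))$ has the law of $(G_k,\Lambda_k,x_n)$ under $\Ex_{x^j}$. These objects may depend on the positions in the group. Put
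$$
q^j=G^jm^j,\qquad q^I=\sum_{j\in I}q^j .
$$

\begin{algorithm}[h]
\caption{Online Score Estimation with Groups.}\label{alg}
\begin{enumerate}
\item Set $k=0$, $\widehat S_0=0$ and $(x^i,F^i)=(x_*,0)$ for $1\le i\le N$.
\item For each group $I$ and each $i\in I$, draw $u^i\sim m^i$ independently, and set
$$
w^i=G^i(u^i),\qquad e^i=e(u^i),\qquad
\widehat F^i=\sum_{j\in I}\frac{q^j(u^i)}{q^I(u^i)}\big\{F^j+\Lambda^j(u^i)\big\}.
$$
\item Output $\widehat S_{k+1}=\sum_iw^i\widehat F^i/\sum_iw^i$.
\item Draw $N$ new particles $(x^j,F^j)$ independently from the $(e^i,\widehat F^i)$, with probabilities proportional to $w^i$. Increase $k$ by one and go to 2.
\end{enumerate}
\end{algorithm}

For every choice of groups and coordinates, the positions in Algorithm \ref{alg} form the bootstrap particle filter. Only the statistics depend on the choice.

\section{Direct Formulation}\label{sec:direct}

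\subsection{Error Bounds}

The direct method uses one group and the weights \eqref{eq:fisher}. It takes $u=(y,\omega_1,\dots,\omega_{n-1})$, where $y=x_1$ is the position after one step, and $\nu$ is the product of Lebesgue measure and the Gaussian law. Let $G^+$ and $\Lambda^+$ be the parts of $G_k$ and \eqref{eq:fisher} with $j\ge1$, and let $s(x,y)=\partial_\theta\log\{g_{k,0}(x)m(x,y)\}$. Then
\begin{equation}\label{eq:direct}
m^j(u)=m(x^j,y),\qquad G^j(u)=g_{k,0}(x^j)G^+(u),\qquad \Lambda^j(u)=s(x^j,y)+\Lambda^+(u).
\end{equation}
On $\R^d$ this is Algorithm 1 of \cite{source}, of cost $\mathcal O(N^2+N\Delta^{-1})$ per unit time. On $\T^d$, the first term of \eqref{eq:fisher} has been replaced by its conditional mean given the point $y\in\T^d$. This preserves \eqref{eq:weight}, and for the direct method $\Lambda_k$ will mean $s+\Lambda^+$.

\begin{theorem}\label{thm:fixed}
Assume (D1), with state space $\R^d$ and $\sigma$ free of $\theta$. For any $(r,T)\in[1,\infty)\times\mathbb N$ there is a $C<\infty$ such that, for all $l$ and $N$, the direct method satisfies
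$$\|\widehat S_T-S^l_T\|_r\le CN^{-1/2}.$$
\end{theorem}

With \eqref{eq:bias} this gives $\E[(\widehat S_T-S_T)^2]\le C(N^{-1}+\Delta)$, with $C$ independent of the mesh. To describe the dependence on $T$, define
\begin{equation}\label{eq:kappa}
\kappa=\frac{N}{N+\Delta^{-d/2}},\qquad \tau=\min\{T,\kappa^{-1}\}.
\end{equation}

\begin{theorem}\label{thm:direct}
Assume (D1-2), with $\sigma$ free of $\theta$. There are $c,C\in(0,\infty)$ such that the following hold for the direct method, for all $l\ge2$, $N\ge2$ and $T\in\mathbb N$.
\begin{itemize}
\item[(i)] If $T\le N$ or $N\kappa\ge C$, then
\begin{align}
\E\big[(\widehat S_T-S_T^l)^2\big]&\le C\,\frac{T\tau}N\Big(1+\frac TN\Big),\label{eq:total}\\
\E\big[\{(\widehat S_T-\widehat S_{T-1})-(S_T^l-S_{T-1}^l)\}^2\big]&\le C\,\frac\tau N.\label{eq:incr}
\end{align}
\item[(ii)] Suppose also that $h$ is free of $\theta$ and $\partial_\theta b\not\equiv0$. If $2\le T\le cN$, then
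$$
c\,\frac{T\tau}N\le\E\big[(\widehat S_T-S_T^l)^2\big]\le C\,\frac{T\tau}N .
$$
\end{itemize}
\end{theorem}

\begin{cor}\label{cor:sigma}
Assume (D1-2) and let $\sigma$ depend on $\theta$. Then Theorem \ref{thm:direct}(i) holds with both right-hand sides multiplied by $\Delta^{-1}$. If $b=0$, $\sigma_\theta=\theta I$ and $h$ is free of $\theta$, then the MSE has exact order $T\tau/(N\Delta)$ for $2\le T\le cN$.
\end{cor}

Theorem \ref{thm:fixed} is proved in Appendix \ref{app:fixed}. The remaining upper bounds are proved in Appendix \ref{app:upper}, and the lower bounds in Appendix \ref{app:lower}.

\subsection{Discussion of the Direct Method}

The rate has a simple explanation. A particle can average only with those within about $\Delta^{1/2}$ of it, and it finds one of different parentage with probability of order $\kappa$. Between such encounters the statistics spread like random walks. Their empirical variance is therefore of order $\tau$, and each of the $T$ resampling steps adds $\tau/N$ to the variance of the estimate.

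In the setting of Theorem \ref{thm:direct}(ii) there are three regimes:
$$
\text{MSE}\asymp
\begin{cases}
T/N, & N\Delta^{d/2}\ge1,\\
T/(N^2\Delta^{d/2}), & T^{-1}\le N\Delta^{d/2}\le1,\\
T^2/N, & N\Delta^{d/2}\le T^{-1}.
\end{cases}
$$
In the last regime the method pays $N^2$ operations for the accuracy of ancestral tracing.

The calibration of \cite{source} is $N\asymp\Delta^{-1}$, which gives $\kappa^{-1}\asymp1+N^{d/2-1}$. The growth is then linear for $d\le2$. It is quadratic up to $T\asymp N^{1/2}$ for $d=3$, and over the whole range for $d\ge4$. This is consistent with the good performance of the direct method in the experiments of \cite{source}, all of which have $d=1$. Corollary \ref{cor:sigma} shows that a true explosion does occur once $\sigma$ is unknown.

\section{Paired Formulation}\label{sec:paired}

\subsection{Steering to a Common End Point}

Let $N$ be even, and take the groups $\{1,2\},\{3,4\},\dots$. We describe the first. Represent $x^1,x^2$ by points of $[0,1)^d$. Let $(x_j)$ be the path \eqref{eq:euler} from $x^1$ with noise $\omega$, and $(x_j')$ the path from $x^2$ with noise $\omega'$. We tie the two noises together by
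\begin{equation}\label{eq:steer}
\omega_j'=\omega_j-\frac{\sigma(x_j')^{-1}(x_j'-x_j)}{n-j}\quad(0\le j\le n-2),\qquad x_n'=x_n ,
\end{equation}
where the last equation determines $\omega'_{n-1}$. Given the earlier coordinates, $\omega_j'$ is an invertible affine function of $\omega_j$. Hence $\omega\mapsto\omega'$ is a bijection, and both it and its inverse are computed in one forward sweep.

Take $u=\omega$, $e(u)=x_n$ and $\nu$ Lebesgue measure. With $\phi$ the $\mathcal N_{nd}(0,\Delta I)$ density, set
$$
m^1(u)=\phi(\omega),\qquad m^2(u)=\phi(\omega')\,\frac{|\det\sigma(x_{n-1})|}{|\det\sigma(x'_{n-1})|}.
$$
Let $(G^1,\Lambda^1)$ and $(G^2,\Lambda^2)$ be the values of $(G_k,\Lambda_k)$ at $(x^1,\omega)$ and at $(x^2,\omega')$. To sample from $m^1$, draw $\omega\sim\phi$. To sample from $m^2$, draw $\omega'\sim\phi$ and invert \eqref{eq:steer}. We call Algorithm \ref{alg} with these choices the \emph{paired method}.

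\subsection{Parameters in the Diffusion Coefficient}

If $\sigma$ depends on $\theta$, the weights \eqref{eq:fisher} are typically of size $\Delta^{-1/2}$. The paired method accepts any score weights, so we may replace them. For smooth functions of $\omega$ put
$$
\Gamma(f,g)=\Delta\sum_j\nabla_{\omega_j}f\cdot\nabla_{\omega_j}g,\qquad
\mathcal Lf=\sum_j\big(\omega_j\cdot\nabla_{\omega_j}f-\Delta\operatorname{Tr}\nabla^2_{\omega_j}f\big),
$$
so that $\Ex[\Gamma(f,g)]=\Ex[f\mathcal Lg]$. Let $\Sigma$ be the matrix with entries $\Gamma(x_n^{(i)},x_n^{(i')})$. It is invertible, since $\Sigma\ge\Delta a(x_{n-1})$. Write $d/d\theta$ for the derivative at fixed $(x,\omega)$, put $\xi=\Sigma^{-1}dx_n/d\theta$, and define
\begin{equation}\label{eq:mall}
\Lambda_k=\frac{d}{d\theta}\log G_k+\sum_{i=1}^d\Big\{\xi^{(i)}\mathcal Lx_n^{(i)}-\Gamma(\xi^{(i)},x_n^{(i)})-\xi^{(i)}\Gamma(\log G_k,x_n^{(i)})\Big\}.
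\end{equation}
For $\varphi\in\mathcal C^1(\T^d)$ we have $d\varphi(x_n)/d\theta=\sum_i\xi^{(i)}\Gamma(\varphi(x_n),x_n^{(i)})$. Integration by parts then gives $\partial_\theta\Ex_x[G_k\varphi(x_n)]=\Ex_x[G_k\Lambda_k\varphi(x_n)]$, and the product rule over blocks gives \eqref{eq:weight}.

The weight \eqref{eq:mall} costs $\mathcal O(n)$ to evaluate. The quantities $dx_j/d\theta$, $\Gamma(x_j,x_j)$ and $\mathcal Lx_j$ obey forward recursions. Each $\Gamma(f,x_n^{(i)})$ is the derivative of $f$ in the direction $\Delta\nabla_\omega x_n^{(i)}$, and this direction is found in one backward sweep.

\subsection{Error Bounds}

\begin{theorem}\label{thm:paired}
Assume (D1-2). If $\sigma$ is free of $\theta$, use the weights \eqref{eq:fisher}. Otherwise assume (D3) and use \eqref{eq:mall}. There are $C,N_0<\infty$ such that, for all $l\ge2$, all $T\in\mathbb N$ and all even $N\ge N_0$, the paired method satisfies
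\begin{align*}
\E\big[(\widehat S_T-S_T^l)^2\big]&\le C\Big(\frac TN+\frac{T^2}{N^2}\Big),\\
\E\big[\{(\widehat S_T-\widehat S_{T-1})-(S_T^l-S_{T-1}^l)\}^2\big]&\le\frac CN .
\end{align*}
Its cost per unit time is deterministic and $\mathcal O(N\Delta^{-1})$.
\end{theorem}

The proof is in Appendix \ref{app:upper}. These are the rates known for the quadratic-cost smoother in strongly mixing discrete-time models. Here they hold for every mesh, at a cost lower by a factor $N$ than that of the bridge smoother of \cite{source}.

\begin{rem}
The ratio $m^2/m^1$ enters only through convex combinations, so its tails play no role. In the bridge smoother the corresponding ratio weights the forward filter, and bridge weights can have infinite variance when $\sigma$ is not constant \cite[Section 5.4]{boundary}.
\end{rem}

\begin{rem}
The long-time theorems concern a compact state space and a fixed $\theta$. We do not prove convergence of the parameter recursion, we do not track the dependence of the constants on $d$, and we do not analyze the bridge or multilevel algorithms of \cite{source}.
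\end{rem}

\appendix

\section{The Error at a Fixed Horizon}\label{app:fixed}

\subsection{Formulation}

Fix $T$. Let $\beta_T=1$ and $\beta_k(x)=\Ex_x[G_k\beta_{k+1}(x_n)]$. On pairs $(x,F)$ define the Markov kernel
$$
R_k\psi(x,F)=\Ex_x[G_k\beta_{k+1}(x_n)\psi(x_n,F+\Lambda_k)]/\beta_k(x).
$$
It maps functions of $x$ to functions of $x$. Put $\bar\eta_0=\delta_{(x_*,0)}$ and $\bar\eta_{k+1}=\bar\eta_kR_k$. Then $\bar\eta_k$ is the smoothing law, given the data up to $T$, of the position at time $k$ and of $\sum_{p<k}\Lambda_p$. For $\varphi=\varphi(x)$ set
\begin{gather*}
L_k\varphi=R_k(F\varphi)(\cdot,0),\qquad \ell_k=L_k1,\qquad M_k=R_k(F^2)(\cdot,0),\\
A_k=\sum_{p=k}^{T-1}R_k\cdots R_{p-1}\ell_p .
\end{gather*}
Then $R_k(F+A_{k+1})=F+A_k$, $A_T=0$ and $A_0(x_*)=S_T^l$.

Let $\hat\mu_k$ be the weighted empirical law of the $(e^i,\widehat F^i)$ at time $k$, and $\mu_k$ the empirical law after resampling. Both equal $\bar\eta_0$ at $k=0$. Let $\hat{\mathcal G}_k\subset\mathcal G_k$ be generated by the whole data path and by the simulation up to these two stages. Write $\E_k=\E[\,\cdot\,|\mathcal G_k]$. Define
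$$
\eta_k(\psi)=\frac{\mu_k(\beta_k\psi)}{\mu_k(\beta_k)}\ \ (k<T),\qquad \eta_T=\hat\mu_T,\qquad
\varepsilon_k(\psi)=\eta_{k+1}(\psi)-\eta_kR_k\psi .
$$
The error telescopes:
\begin{equation}\label{eq:tele}
\widehat S_T-S_T^l=\sum_{k<T}\varepsilon_k(F+A_{k+1}).
\end{equation}
Finally, define the \emph{dissipation}
$$
D_k=\frac1{N\mu_k(\beta_k)}\sum_I\sum_{\substack{j,j'\in I\\ j<j'}}\int\beta_{k+1}(e)\frac{q^jq^{j'}}{q^I}\big(F^j+\Lambda^j-F^{j'}-\Lambda^{j'}\big)^2d\nu .
$$

\begin{lem}\label{lem:balance}
If $\psi$ is affine in $F$, then
\begin{equation}\label{eq:balance}
\frac1{N\mu_k(\beta_k)}\sum_i\E_k\big[w^i\beta_{k+1}(e^i)\psi(e^i,\widehat F^i)\big]=\eta_kR_k\psi .
\end{equation}
If $\psi=(F-z)^2$ with $z$ a $\mathcal G_k$-measurable number, the left-hand side equals $\eta_kR_k\psi-D_k$. For convex $f\ge0$ and each group $I$,
\begin{equation}\label{eq:convex}
\sum_{i\in I}\E_k[w^if(\widehat F^i)]\le\sum_{j\in I}\Ex_{x^j}[G_kf(F^j+\Lambda_k)].
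\end{equation}
\end{lem}

\begin{proof}
For any function $\Psi$ we have $\sum_{i\in I}\E_k[w^i\Psi(u^i)]=\int q^I\Psi\,d\nu$. Within a group, $\widehat F^i$ is the same function of $u^i$ for every $i$. It is the mean of the numbers $F^j+\Lambda^j$ under the probabilities $q^j/q^I$. The three claims now follow from linearity, from the formula for a variance as a sum over pairs, and from Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}

\begin{proof}
By Girsanov's theorem and Cauchy-Schwarz, it suffices to prove the bound for all $r$ when $Y$ is a Brownian motion. Call a random variable \emph{controlled} if each of its moments is bounded uniformly in $l$, $N$ and any starting point or particle index.

By boundedness of the coefficients and Burkholder's inequality, $G_k^{\pm1}$ and $\Lambda_k$ are controlled. By Jensen's and H\"older's inequalities, so are $\beta_k(x)^{\pm1}$ and $A_k(x)$. All of these involve only data increments after time $k$. They therefore remain controlled when $x$ is a particle position at time $k$.

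The reciprocal of an average of positive numbers is at most the average of their reciprocals. Hence every normalizing average below has a controlled reciprocal. Suppose the $F^j$ are controlled at time $k$. By \eqref{eq:convex} and exchangeability, $\E[w^i|\widehat F^i|^r]\le C$ for every $r\ge1$. Since $1/w^i$ is controlled, so is $\widehat F^i$. By H\"older's inequality $\E[\hat\mu_{k+1}(|F|^r)]\le C$, so the resampled statistics are controlled. By induction this holds at all times up to $T$.

Split each term of \eqref{eq:tele} into the changes of the $\beta$-weighted mean of $F+A$ caused by step 2 and by step 4. Each change has the form $\sum_ia_i(\psi_i-z)/\sum_ia_i$, where $z$ is the mean before the step and $a_i^{\pm1},\psi_i,z$ are controlled. The summands of the numerator are conditionally independent, and their conditional means add up to zero. For step 2 this is \eqref{eq:balance}, and for step 4 it is immediate. The Marcinkiewicz-Zygmund inequality bounds the numerator by $CN^{1/2}$ in every $\mathbb L_r$. H\"older's inequality, applied to these at most $2T$ terms, completes the proof.
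\end{proof}

\section{Upper Bounds Uniform in Time and Mesh}\label{app:upper}

\subsection{Formulation}

Assume (D1-2) from now on. We treat both methods together. For the direct method $\kappa$ is given by \eqref{eq:kappa}, for the paired method we put $\kappa=1$, and in both cases $\tau=\min\{T,\kappa^{-1}\}$.

For the direct method with $\sigma$ depending on $\theta$, we multiply the weights, and hence $s$, $\Lambda^+$, $\widehat S_T$ and $S_T^l$, by $\Delta^{1/2}$. Corollary \ref{cor:sigma} is then the assertion of Theorem \ref{thm:direct} for the rescaled quantities.

We use the following result of Lemaire and Menozzi \cite[Theorem 2.1]{lemaire}. For bounded $b$ and uniformly elliptic, bounded, H\"older $a$, the density of the Euler scheme over any number of steps in $[0,1]$ has Gaussian upper and lower bounds, with constants independent of $\Delta$. Summing over $\mathbb Z^d$ gives constants $0<c_-<1<c_+$ such that
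\begin{equation}\label{eq:aronson}
\text{the density of $j$ Euler steps on $\T^d$ lies in $[c_-,c_+]$ whenever $n/4\le j\le n$.}
\end{equation}

The likelihood is unbounded as a function of the data, so we work conditionally on the data, with random constants. For $k\ge0$ let
$$
\chi_k=2+e^{|Y_{k+\Delta}-Y_k|}+\sup_x\Ex_x[G_k^8+G_k^{-8}+\Lambda_k^8].
$$
For the direct method, add the same supremum for $(G^+,\Lambda^+)$, taken over the starting point $x_1=y$. Put $\chi_k=2$ for $k<0$, and
$$
\vartheta_k=\prod_{j\in\mathbb Z}\chi_j^{\,\pi_{j-k}},\qquad \pi_j=\tfrac17\big(\tfrac34\big)^{|j|},\qquad \sum_j\pi_j=1 .
$$
\emph{The symbol $\zeta_k$ denotes $\vartheta_k^C$, for a constant $C$ that may change between occurrences.} We have $\vartheta_k\ge2$, $\chi_k\le\vartheta_k^7$ and $\vartheta_{k\pm1}\le\vartheta_k^{4/3}$. Thus $\zeta_k$ absorbs constants and powers of $\chi_k$ and $\zeta_{k\pm1}$. Note also that $g_{k,0}^{\pm1}\le\zeta_k$.

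The central quantities are
$$
f_k=\eta_k(F),\quad V_k=\Var_{\eta_k}(F),\quad v_k=\E[V_k|Y],\quad \bar D_k=\E[D_k|Y],\quad v_*=\max_{k\le T}\|v_k\|_2 .
$$
The aim is to prove $v_*\le C\tau$.

\subsection{Technical Results}

\begin{lem}\label{lem:chi}
For every $r\ge1$, $\E[\chi_k^r|\mathcal F_k]\le C$.
\end{lem}

\begin{proof}
By Girsanov's theorem on $[k,k+1]$ and Cauchy-Schwarz, we may take $Y$ to be a Brownian motion independent of $\omega$. Write $\delta Y_j$ for its increments on the grid. Drive all starting points $x\in[0,1]^d$ by the same $\omega$.

Call a random function of $x$ \emph{regular} if, in every $\mathbb L_r$, it is bounded and Lipschitz uniformly in $l$. By Kolmogorov's criterion, the supremum of its modulus then has bounded moments. Burkholder's and Gronwall's inequalities show that the $x_j$ are regular, uniformly in $j$. If functions $z_j(x,\omega)$ are regular uniformly in $j$, then so is $\sum_jz_j^*\delta Y_j$, because this sum is Gaussian given $\omega$.

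Taking $z_j=h(x_j)$ shows that $\log G_k$ is regular. All real powers of $G_k$ have bounded moments, since $h$ is bounded. Hence $G_k^{\pm8}$ are regular.

The weight \eqref{eq:fisher} is the sum of the regular function $\sum_j\partial_\theta h(x_j)^*\delta Y_j$, a bounded term, and the martingale $\sum_j\partial_\theta\log\tilde m(x_j,x_{j+1})$. This martingale does not involve $Y$. Its increments are $\mathcal O(\Delta^{1/2})$ in every $\mathbb L_r$, after rescaling if $\sigma$ depends on $\theta$. So its moments are bounded uniformly in $x$. Passing to $s+\Lambda^+$ is a conditional expectation and does not increase moments. The same arguments apply to $(G^+,\Lambda^+)$.

It remains to treat \eqref{eq:mall}. Under (D3), each first or second partial derivative of $x_j$ in $(x,\theta,\omega)$ solves a linear recursion of Euler type, with sources built from lower derivatives. So does $\mathcal Lx_j$, because
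$$
\mathcal Lx_{j+1}=\mathcal Lx_j+\Delta\,\mathcal L[b(x_j)]+\{\mathcal L[\sigma(x_j)]+\sigma(x_j)\}\omega_j
$$
and $\mathcal L[f(x_j)]=\nabla f\cdot\mathcal Lx_j-\operatorname{Tr}\{\nabla^2f\,\Gamma(x_j,x_j)\}$. By Burkholder's and Gronwall's inequalities, all these quantities have bounded moments.

We also need the moments of $\Sigma^{-1}$. We have $\Sigma=\Delta\sum_{j=1}^{n}J_ja(x_{j-1})J_j^*$, where $J_j=\partial x_n/\partial x_j$. Fix $1\le p\le n$ and let $P_j=\partial x_j/\partial x_{n-p}$ for $j\ge n-p$. Outside an event of probability at most $C(p\Delta)^{r/2}$, every $P_j$ is within $1/2$ of the identity in operator norm. In that case $J_j=P_nP_j^{-1}$ has singular values at least $1/3$, so $\Sigma\ge cp\Delta I$. Since also $\Sigma\ge c\Delta I$ surely, and $p,r$ are arbitrary, $\Sigma^{-1}$ has bounded moments of all orders.

Consequently $\xi$, and all terms of \eqref{eq:mall} that are free of $Y$, have moments bounded uniformly in $x$. The remaining terms are sums $\sum_jz_j^*\delta Y_j$, possibly multiplied by $\xi^{(i)}$, with regular $z_j=dh_\theta(x_j)/d\theta$ or $z_j=\Gamma(h(x_j),x_n^{(i)})$. Cauchy-Schwarz under $\Ex_x$ removes the factor $\xi^{(i)}$, and the claim follows.
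\end{proof}

\begin{lem}\label{lem:products}
Fix $A,r\ge1$ and let $\zeta_k=\vartheta_k^A$. There are $c,C$ such that, for any $\epsilon\in(0,1]$ and any set $K$ of $p$ times,
$$
\Big\|\prod_{k\in K}(1+\epsilon\zeta_k)\Big\|_r\le e^{C\epsilon p},\qquad
\Big\|\prod_{k\in K}(1-\epsilon/\zeta_k)\Big\|_r\le e^{-c\epsilon p}.
$$
In particular $\|\zeta_k\|_r\le C$.
\end{lem}

\begin{proof}
Put $t_j=\sum_{k\in K}\pi_{j-k}$, so that $t_j\le1$ and $\sum_jt_j=p$. By convexity of $z\mapsto\log(1+\epsilon e^z)$, the first product is at most $\prod_j(1+\epsilon\chi_j^A)^{t_j}$. Jensen's inequality and Lemma \ref{lem:chi} give $\E[(1+\epsilon\chi_j^A)^{rt_j}|\mathcal F_j]\le(1+C\epsilon)^{t_j}$. Since $\chi_j$ is $\mathcal F_{j+1}$-measurable, successive conditioning and monotone convergence prove the first bound.

For the second, use $e^{-z}\ge e^{-z_0}(1+z_0-z)$ at $z=\log\zeta_k$. With $\delta=r\epsilon e^{-z_0}$, the $r$-th power of the product is at most $e^{-\delta(1+z_0)p}\prod_j\chi_j^{\delta At_j}$. Let $C_1\ge2$ bound $\E[\chi_j|\mathcal F_j]$, and choose $z_0\ge\max\{\log(rA),A\log C_1\}$. The exponents $\delta At_j$ are then at most one. The expectation is therefore at most $e^{-\delta(1+z_0)p}C_1^{\delta Ap}\le e^{-\delta p}$.
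\end{proof}

\begin{lem}\label{lem:mixing}
For all $x,z$, the ratios $\beta_k(z)/\beta_k(x)$ and $\beta_{k+1}(z)/\beta_k(x)$ lie in $[\zeta_k^{-1},\zeta_k]$. For $\varphi=\varphi(x)$,
$$
\osc(R_k\varphi)\le(1-\zeta_k^{-1})\osc(\varphi),\qquad \|L_k\varphi\|\le\zeta_k\|\varphi\|,\qquad\|M_k\|\le\zeta_k .
$$
\end{lem}

\begin{proof}
Let $K(x,z)$ be the density of $\Ex_x[G_k;x_n\in dz]$. By \eqref{eq:aronson} and the conditional Jensen inequality,
$$\int K(x,z)^2dz\le c_+\chi_k,\qquad\int K(x,z)^{-1}dz\le c_-^{-2}\chi_k.$$
Cauchy-Schwarz, applied twice, gives
$$
\frac{c}{\chi_k}\Big(\int\beta_{k+1}^{1/2}\Big)^2\le\beta_k(x)\le C\chi_k\Big(\int\beta_{k+1}^2\Big)^{1/2}\le C\chi_k\|\beta_{k+1}\|^{3/4}\Big(\int\beta_{k+1}^{1/2}\Big)^{1/2}.
$$
So $r_k=\sup\beta_k/\inf\beta_k$ satisfies $r_k\le C\chi_k^2r_{k+1}^{3/4}$ and $r_T=1$. Iterating gives $r_k\le\zeta_k$. As $\chi_k^{-1}\le\Ex_x[G_k]\le\chi_k$, the bounds on the ratios, on $L_k$ and on $M_k$ follow. Finally,
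$$\int K(x,z)\wedge K(x',z)\,dz\ge\Big(\int K(x,z)^{-1}+K(x',z)^{-1}\,dz\Big)^{-1}\ge\zeta_k^{-1}.$$
The laws $R_k(x,\cdot)$ and $R_k(x',\cdot)$ on $\T^d$ thus share mass at least $\zeta_k^{-1}$, which gives the contraction.
\end{proof}

Let $\rho_{p,k}=\prod_{j=p}^{k-1}(1-\zeta_j^{-1})$ be the product of these contraction factors. Lemmata \ref{lem:products} and \ref{lem:mixing} give, for every $r$,
\begin{equation}\label{eq:forget}
\|\rho_{p,k}\|_r\le e^{-c(k-p)},\qquad \|\osc(A_k)\|_r\le C .
\end{equation}

\begin{lem}\label{lem:ratio}
Let $N\ge2$, and let $(a_i,\psi_i)_{i\le N}$ be independent, with $a_i>0$ and $\E[a_i^4+a_i^{-2}]\le K$ for some $K\ge2$. Put $U=\sum_ia_i$, $\Phi=\sum_ia_i\psi_i/U$ and $\bar\psi=\sum_i\E[a_i\psi_i]/\E U$. For an absolute constant $C$,
$$
|\E\Phi-\bar\psi|\le\frac{K^C}{N^2}\sum_i\E[(1+a_i)^3|\psi_i|],\qquad
\E[(\Phi-\bar\psi)^2]\le\frac{K^C}{N^2}\sum_i\E[(1+a_i)^2\psi_i^2].
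$$
\end{lem}

\begin{proof}
We have $\E U\ge N/K$. With $\delta=U-\E U$,
$$\frac1U-\frac1{\E U}=\frac{-\delta+\delta^2/U}{(\E U)^2}.$$
Condition on $(a_i,\psi_i)$. Then $\delta$ has mean $a_i-\E a_i$ and satisfies $\|\delta\|_4^2\le K^C(N+a_i^2)$. Dropping $a_i$ from $U$ gives $\|1/U\|_2\le K^C/N$. The conditional mean of the display is therefore at most $K^C(1+a_i)^2/N^2$ in modulus. Multiplying by $a_i\psi_i$ and summing proves the first bound.

For the second, note that $\bar\psi^2\le K^CN^{-1}\sum_i\E[a_i^2\psi_i^2]$, so we may recenter and assume $\bar\psi=0$. The event $\{U\ge\E U/2\}$ contributes at most $4\sum_i\E[a_i^2\psi_i^2]/(\E U)^2$. On its complement use $\Phi^2\le\sum_i\psi_i^2$. The complement is contained in $\{U-a_i<\E U/2\}$, which is independent of $\psi_i$. That event has probability at most $K^C/N^2$, by the fourth moment bound if $N\ge4K^2$ and trivially otherwise.
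\end{proof}

For a law $\eta$ of $(x,F)$, the variance added by one exact step is
$$
\mathcal I_k(\eta)=\Var_{\eta R_k}(F)-\Var_\eta(F)=2\Cov_\eta(F,\ell_k)+\eta(M_k)-\eta(\ell_k)^2 .
$$

\begin{lem}\label{lem:step}
Let $\psi=\varphi_0(x)+(F-f_k)\varphi_1(x)$, where $\varphi_0,\varphi_1$ may depend on the data. Put $[\psi]^2=\osc(\varphi_0)^2+(1+V_k)\|\varphi_1\|^2$. Then
\begin{equation}\label{eq:local}
\E_k[\varepsilon_k(\psi)^2]\le\zeta_k[\psi]^2/N,\qquad |\E_k[\varepsilon_k(\psi)]|\le\zeta_k[\psi]/N .
\end{equation}
Moreover,
\begin{equation}\label{eq:Vstep}
\big|\E_k[V_{k+1}]-V_k-\mathcal I_k(\eta_k)+D_k\big|\le\zeta_k(1+V_k)/N .
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{lem:mixing}, $\mu_k((F-f_k)^2)\le\zeta_kV_k$. We first show that
\begin{equation}\label{eq:spread}
\frac1N\sum_i\E_k[(1+w^i)^3(\widehat F^i-f_k)^2]\le\zeta_k(1+V_k).
\end{equation}
For the direct method $G^i/G^j\le\zeta_k$, so $\sum_im^i(1+G^i)^3\le\zeta_kq^I(1+G^j)^3/G^j$ for every $j$. By Jensen's inequality, the left-hand side of \eqref{eq:spread} is at most
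$$\frac{\zeta_k}N\sum_j\Ex_{x^j}[(1+G_k)^3(F^j+\Lambda_k-f_k)^2]\le\zeta_k(1+V_k).$$
For the paired method, $|\widehat F^i-f_k|\le\sum_{j\in I}|F^j-f_k|+|\widehat\Lambda^i|$, where $\widehat\Lambda^i$ is the value of $\widehat F^i$ when both $F^j$ vanish. By \eqref{eq:convex}, $\E_k[w^i(\widehat\Lambda^i)^4]\le\zeta_k$. Cauchy-Schwarz then gives \eqref{eq:spread}.

We record two more bounds, valid for any $\mathcal G_k$-measurable $z$:
\begin{equation}\label{eq:crude}
\begin{aligned}
\E_k[\hat\mu_{k+1}((F-z)^2)]&\le\frac{\zeta_k}N\sum_i\E_k[w^i(\widehat F^i-z)^2],\\
\E[V_{k+1}|\hat{\mathcal G}_{k+1}]&\le\zeta_k\Var_{\hat\mu_{k+1}}(F).
\end{aligned}
\end{equation}
The first follows by dropping $w^i$ from the normalizing sum in the $i$-th term. The second follows from Lemma \ref{lem:mixing}.

Now apply Lemma \ref{lem:ratio} to step 2, with $a_i=w^i\beta_{k+1}(e^i)/\|\beta_{k+1}\|$. If $k+1<T$, apply it also to step 4, with $a_i=\beta_{k+1}(x^i)/\|\beta_{k+1}\|$. In step 2, Lemma \ref{lem:balance} identifies $\bar\psi$. In step 4, $\bar\psi$ is the ratio produced by step 2. Constants do not affect $\varepsilon_k$, so we may assume $\|\varphi_0\|\le\osc(\varphi_0)$. Then \eqref{eq:spread} and \eqref{eq:crude} give \eqref{eq:local}.

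The same argument for $(F-f_k)^2$, using only the first bound of Lemma \ref{lem:ratio}, gives
$$
\big|\E_k[\eta_{k+1}((F-f_k)^2)]-\eta_kR_k((F-f_k)^2)+D_k\big|\le\zeta_k(1+V_k)/N .
$$
Finally, $V_{k+1}=\eta_{k+1}((F-f_k)^2)-\{\eta_k(\ell_k)+\varepsilon_k(F-f_k)\}^2$. Expanding the square and using \eqref{eq:local} proves \eqref{eq:Vstep}.
\end{proof}

By \eqref{eq:spread} and \eqref{eq:crude}, $v_{k+1}\le\zeta_k(1+v_k)$, so $v_*$ is finite. Write $\|\cdot\|_Y$ for the $\mathbb L_2$ norm conditional on the data.

\begin{lem}\label{lem:prop}
There are functions $\alpha_k,\delta_k$ of the data such that, for every data-dependent $\varphi=\varphi(x)$ with $\|\varphi\|\le1$,
\begin{gather*}
|\Cov_{\bar\eta_k}(F,\varphi)|\le\alpha_k,\\
\|\eta_k(\varphi)-\bar\eta_k(\varphi)\|_Y+\|\Cov_{\eta_k}(F,\varphi)-\Cov_{\bar\eta_k}(F,\varphi)\|_Y\le\delta_k .
\end{gather*}
They satisfy $\|\alpha_k\|_r\le C$ for all $r$, and $\|\delta_k\|_r\le C\{(1+v_*)/N\}^{1/2}$ for $r<4$.
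\end{lem}

\begin{proof}
Let $\varphi_p$ be $R_p\cdots R_{k-1}\varphi$, minus a constant chosen so that $\|\varphi_p\|\le2\rho_{p,k}$. Put $\alpha_k=\sum_{p<k}\rho_{p+1,k}\zeta_p$. Since $\eta_k(\varphi)-\bar\eta_k(\varphi)=\sum_{p<k}\varepsilon_p(\varphi_{p+1})$, \eqref{eq:local} bounds its conditional norm by $\alpha_kN^{-1/2}$.

For any law $\eta$,
$$
\Cov_{\eta R_p}(F,\varphi_{p+1})=\Cov_\eta(F,\varphi_p)+\mathcal H_p(\eta),
$$
where $\mathcal H_p(\eta)=\eta(L_p\varphi_{p+1})-\eta(\ell_p)\eta(R_p\varphi_{p+1})$. Hence $\Cov_{\bar\eta_k}(F,\varphi)=\sum_{p<k}\mathcal H_p(\bar\eta_p)$, which is at most $\alpha_k$ in modulus. In the same way $\Cov_{\eta_k}(F,\varphi)=\sum_{p<k}\{\mathcal H_p(\eta_p)+\varrho_p\}$, with
$$
\varrho_p=\varepsilon_p((F-f_p)\varphi_{p+1})-\varepsilon_p(F-f_p)\,\eta_{p+1}(\varphi_{p+1})-\eta_p(\ell_p)\,\varepsilon_p(\varphi_{p+1}).
$$
Bound $\varrho_p$ by \eqref{eq:local}. Bound $\mathcal H_p(\eta_p)-\mathcal H_p(\bar\eta_p)$ by the first paragraph, which applies because $\mathcal H_p$ involves only functions of $x$. We may thus take
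$$\delta_k=N^{-1/2}\sum_{p<k}\rho_{p+1,k}\zeta_p\{(1+v_p)^{1/2}+\alpha_p\}.$$
The moment bounds follow from \eqref{eq:forget} and H\"older's inequality.
\end{proof}

Combining \eqref{eq:Vstep} with Lemma \ref{lem:prop} gives the balance equation
\begin{equation}\label{eq:key}
\big|v_{k+1}-v_k+\bar D_k-\mathcal I_k(\bar\eta_k)\big|\le\zeta_k\Big(\delta_k+\frac{1+v_k}N\Big),
\end{equation}
where $|\mathcal I_k(\bar\eta_k)|\le\zeta_k(1+\alpha_k)$. The next lemma is where the rates of the two methods separate.

\begin{lem}\label{lem:diss}
For $k<T$, $\bar D_k\ge\kappa v_k/\zeta_k-\zeta_k$.
\end{lem}

\begin{proof}
Since $v_0=0$, assume $k\ge1$.

\emph{Paired method.} Let $\omega\sim\phi$ and $z_j=x_j'-x_j$. For $j\le n-2$, \eqref{eq:steer} gives
$$
z_{j+1}=\Big(1-\frac1{n-j}\Big)z_j+\{b(x_j')-b(x_j)\}\Delta+\{\sigma(x_j')-\sigma(x_j)\}\omega_j .
$$
As $n-j\ge2$, it follows that $\Ex|z_{j+1}|^2\le(1-\frac1{n-j})^2(1+C\Delta)\Ex|z_j|^2$. Hence $\Ex|z_j|^2\le C(n-j)^2\Delta^2$. The chain rule for relative entropy gives
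$$
\int m^1\log\frac{m^1}{m^2}\,d\nu\le C\sum_{j\le n-2}\frac{\Ex|z_j|^2}{(n-j)^2\Delta}+C\Big(1+\frac{\Ex|z_{n-1}|^2}\Delta\Big)\le C .
$$
The second term bounds the relative entropy of the two Gaussian laws of the last step. By the Bretagnolle-Huber inequality, $\int m^1\wedge m^2\ge\frac12\exp\{-\int m^1\log(m^1/m^2)\}\ge c$. By Cauchy-Schwarz,
$$
\int q^1\wedge q^2\ge\frac{(\int m^1\wedge m^2)^2}{\int m^1/G^1+\int m^2/G^2}\ge\zeta_k^{-1}.
$$
In the definition of $D_k$, use $\frac12(q^1\wedge q^2)\le q^1q^2/q^I\le q^1\wedge q^2$ and $(y+z)^2\ge y^2/2-z^2$. This gives
$$D_k\ge\frac1{\zeta_kN}\sum_{i\le N/2}(F^{2i-1}-F^{2i})^2-\zeta_k.$$
Given $\hat{\mathcal G}_k$, each square has mean $2\Var_{\hat\mu_k}(F)$. The claim follows from \eqref{eq:crude}.

\emph{Direct method.} Write $m_j=m(x^j,y)$ and $s_j=s(x^j,y)$. Integrate out $\omega_1,\dots,\omega_{n-1}$ in $D_k$. By \eqref{eq:direct} and Lemma \ref{lem:mixing}, $D_k$ lies within a factor $\zeta_k$ of
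\begin{equation}\label{eq:Ddirect}
\frac1N\sum_{j<j'}\int\frac{m_jm_{j'}}{\sum_pm_p}(F^j+s_j-F^{j'}-s_{j'})^2dy .
\end{equation}
Let $\bar m$ be the periodized $\mathcal N_d(0,C\Delta I)$ density, for a large enough $C$. Jensen's inequality over the lattice translates gives
\begin{equation}\label{eq:env}
m(x,y)\{1+s(x,y)^4\}\le\zeta_k\bar m(y-x).
\end{equation}
In particular $\int m_js_j^2\,dy\le\zeta_k$. Let $D^0$ be \eqref{eq:Ddirect} without the terms $s_j,s_{j'}$. Since $\sum_{j<j'}m_jm_{j'}(s_j-s_{j'})^2\le(\sum_pm_p)\sum_jm_js_j^2$, we have $D_k\ge D^0/\zeta_k-\zeta_k$.

Let $(w^i,e^i,\widehat F^i)$ be the output of block $k-1$. Put $U=\sum_iw^i$ and $m_*=\sup m\le C\Delta^{-d/2}$. Average $D^0$ over the resampling, applying Jensen's inequality to the $N-2$ particles that appear only in the denominator. We obtain
\begin{equation}\label{eq:D0}
\E[D^0|\hat{\mathcal G}_k]\ge\frac{N-1}2\sum_{i\ne i'}\int
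\frac{w^iw^{i'}m(e^i,y)m(e^{i'},y)(\widehat F^i-\widehat F^{i'})^2}{U\{2m_*U+N\sum_pw^pm(e^p,y)\}}\,dy .
\end{equation}

From here on condition on $\mathcal G_{k-1}$, so that the blocks $u^i$ are independent. Let $y^i$ be the first point of $u^i$. By \eqref{eq:direct}, $\widehat F^i=Z^i+\Lambda^+(u^i)$, where $Z^i$ is a function of $y^i$. Choose $K=\zeta_k$ so large that the event
$$\mathcal E_i=\{K^{-1}\le w^i\le K,\ |\Lambda^+(u^i)|\le K\}$$
fails with probability at most $c_-/16$, for every value of $y^i$.

Restrict the $(i,i')$ term of \eqref{eq:D0} to $\mathcal E_i\cap\mathcal E_{i'}$. There
$$(\widehat F^i-\widehat F^{i'})^2\ge\{\tfrac12(Z^i-Z^{i'})^2-4K^2\}_+.$$
Average over the other blocks, using the convexity of $(z,z')\mapsto1/(zz')$ on the positive quadrant. This replaces the denominator by at most $\zeta_kN^2\{m_*+N\gamma(y)\}$, where
$$\gamma(y)=\frac1N\sum_p\E_{k-1}[w^pm(e^p,y)],\qquad\int\gamma(y)dy\le\chi_{k-1}.$$
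Thus $\gamma\le8\chi_{k-1}$ outside a set of measure at most $1/8$.

Next fix $y^i$ and $y^{i'}$. The function $y\mapsto\E_{k-1}[m(e^i,y)|y^i]$ is the density of exactly $n$ Euler steps, so it is at least $c_-$. The part of it coming from $\mathcal E_i^c$ has integral at most $c_-/16$. Hence $\E_{k-1}[1_{\mathcal E_i}m(e^i,y)|y^i]\ge c_-/2$ outside a set of measure at most $1/8$. The same holds for $i'$. Integrating over the remaining $y$, which have measure at least $5/8$, gives
$$
\E_{k-1}[D^0]\ge\frac1{\zeta_kN(m_*+N)}\sum_{i\ne i'}\E_{k-1}\big[\tfrac12(Z^i-Z^{i'})^2-4K^2\big].
$$
Put $\varsigma^2=\min_zN^{-1}\sum_i\E_{k-1}[(Z^i-z)^2]$. By independence,
$$\sum_{i\ne i'}\E_{k-1}[(Z^i-Z^{i'})^2]\ge2N(N-1)\varsigma^2.$$
Therefore $\E_{k-1}[D^0]\ge\kappa\varsigma^2/\zeta_k-\zeta_k$. On the other hand, \eqref{eq:crude} at the minimizing $z$, together with $\E_{k-1}[w^i\{1+\Lambda^+(u^i)^2\}|y^i]\le\zeta_k$, gives $\E_{k-1}[V_k]\le\zeta_k(1+\varsigma^2)$. The last two inequalities prove the claim.
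\end{proof}

\subsection{Proof of Theorems \ref{thm:direct}(i) and \ref{thm:paired}}

\begin{proof}
Insert Lemma \ref{lem:diss} into \eqref{eq:key}. After enlarging $\zeta_k$,
$$
v_{k+1}\le(1+\zeta_k/N)(1-\kappa/\zeta_k)v_k+\zeta_k(1+\alpha_k+\delta_k).
$$
Iterate from $v_0=0$, and bound the $\mathbb L_2$ norm of each term by H\"older's inequality with exponents $12,12,3$. Lemmata \ref{lem:products} and \ref{lem:prop} give
$$
v_*\le C\Big\{1+\Big(\frac{1+v_*}N\Big)^{1/2}\Big\}\sum_{p<T}e^{Cp/N-c\kappa p}.
$$
If $T\le N$, or if $N\kappa$ exceeds a large enough constant, the sum is at most $C\tau$ and $\tau\le N$. Hence $v_*\le C\tau+C\{\tau(1+v_*)\}^{1/2}$. Since $v_*$ is finite,
\begin{equation}\label{eq:vstar}
v_*\le C\tau,\qquad\|\delta_k\|_3\le C(\tau/N)^{1/2}.
\end{equation}

Write $\varepsilon_k$ for the $k$-th term of \eqref{eq:tele}. By \eqref{eq:forget}, \eqref{eq:local} and \eqref{eq:vstar},
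\begin{equation}\label{eq:eps}
\E[\varepsilon_k^2]\le C\tau/N,\qquad\|\E_k[\varepsilon_k]\|_2\le C\tau^{1/2}/N .
\end{equation}
The variables $\varepsilon_k-\E_k[\varepsilon_k]$ are orthogonal, so \eqref{eq:total} follows.

For the increment, put $k=T-1$, $\varphi=1/\beta_k$ and $\mathcal J(\eta)=\eta(\ell_k)-\Cov_\eta(F,\varphi)/\eta(\varphi)$. Reweighting by $\varphi$ removes the last block of data. Therefore $S_T^l-S_{T-1}^l=\mathcal J(\bar\eta_k)$, and
$$
\widehat S_T-\widehat S_{T-1}=\mathcal J(\eta_k)+\varepsilon_k(F-f_k)+\{\mu_k(F)-\hat\mu_k(F)\}.
$$
As $\zeta_k^{-1}\le\varphi\le\zeta_k$, Lemma \ref{lem:prop} gives $\|\mathcal J(\eta_k)-\mathcal J(\bar\eta_k)\|_Y\le\zeta_k(1+\alpha_k)\delta_k$. The second term is bounded by \eqref{eq:local}. The third has mean square $\E[\Var_{\hat\mu_k}(F)]/N$, which is bounded using \eqref{eq:spread} and \eqref{eq:crude}. By \eqref{eq:vstar}, each of the three errors has mean square at most $C\tau/N$. This proves \eqref{eq:incr}.

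For the paired method $\kappa=\tau=1$, which gives Theorem \ref{thm:paired}. The rescaled weights give the first assertion of Corollary \ref{cor:sigma}.
\end{proof}

\section{Lower Bound for the Direct Method}\label{app:lower}

\subsection{Technical Results}

\begin{lem}\label{lem:nondeg}
In the setting of Theorem \ref{thm:direct}(ii), or of the second assertion of Corollary \ref{cor:sigma}, there is a $c>0$ such that
$$\Ex\big[\,|\Lambda^+-\psi(x_n)|\;\big|\;x_1=y\big]\ge c$$
for all $l\ge2$, all $y$ and all measurable $\psi:\T^d\to\R$.
\end{lem}

\begin{proof}
For a drift parameter, $\Lambda^+=\sum_{j=1}^{n-1}\phi_0(x_j)\omega_j$ with $\phi_0=(\partial_\theta b)^*a^{-1}\sigma\not\equiv0$. Condition on $x_1=y$. Let $\psi_0(x_n)$ be the conditional mean of $\Lambda^+$ given $x_n\in\T^d$, and put $Z=\Lambda^+-\psi_0(x_n)$ and $\epsilon=\|Z\|_2$. Let $P$ be the kernel of $p=n/4$ Euler steps.

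The increments of the martingale $j\mapsto\Ex[Z|\omega_1,\dots,\omega_{j-1}]$ over $[n-p,n]$ and over $[n-2p,n-p]$ have norm at most $\epsilon$. By \eqref{eq:aronson}, $x_{n-p}$ and $x_{n-2p}$ have densities at least $c_-$. Consider an Euler chain $z_0,\dots,z_p$ with $z_0$ uniform, and let $Q=\sum_{j<p}\phi_0(z_j)\omega_j$. Then
$$
\|Q-\psi_0(z_p)+P\psi_0(z_0)\|_2+\|Q-P\psi_0(z_p)+P^2\psi_0(z_0)\|_2\le C\epsilon .
$$
Thus $f=\psi_0-P\psi_0$ satisfies $\|f(z_p)-Pf(z_0)\|_2\le C\epsilon$. The pair $(z_0,z_p)$ has density at least $c_-$, so $f$ is within $C\epsilon$ of a constant in $\mathbb L_2(\T^d)$.

By \eqref{eq:aronson}, $\osc(P^if)\le C(1-c_-)^{i-1}\epsilon$ for $i\ge1$, and $\osc(P^i\psi_0)\to0$. Modulo constants $\psi_0=\sum_{i\ge0}P^if$, so $\psi_0$ is also within $C\epsilon$ of a constant. Hence $\Var(\Lambda^+)\le C\epsilon^2$. But \eqref{eq:aronson} also gives $\Var(\Lambda^+)\ge c\int|\phi_0|^2$, so $\epsilon\ge c$. Since $\|Z\|_4\le C$, H\"older's inequality gives $\|Z\|_1\ge c$. Finally, $\|Z\|_1\le2\|\Lambda^+-\psi(x_n)\|_1$ for every $\psi$.

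For $b=0$ and $\sigma_\theta=\theta I$, the rescaled weight is $\Lambda^+=\theta^{-1}\Delta^{1/2}\sum_{j=1}^{n-1}(|\omega_j|^2/\Delta-d)$. Condition on $\sum_{j\ge1}\omega_j$, which determines $x_n$. Then $\Lambda^+$ is a constant plus $\theta^{-1}\Delta^{1/2}$ times a chi-square variable with $(n-2)d$ degrees of freedom. Its variance is at least $c$ and its centered fourth moment is at most $C$. The claim follows as before.
\end{proof}

\begin{lem}\label{lem:dissup}
For the direct method with $N\ge3$, we have $D_0=0$ and
$$\bar D_k\le\zeta_kN\Delta^{d/2}(1+v_{k-1}),\qquad 1\le k<T.$$
\end{lem}

\begin{proof}
Two particles with equal positions and statistics contribute nothing to \eqref{eq:Ddirect}. This covers $k=0$, and all pairs with the same parent. For the other pairs use $m_jm_{j'}/\sum_pm_p\le(m_jm_{j'})^{1/2}$ and \eqref{eq:env}. The function $\Omega=\bar m^{1/2}*\bar m^{1/2}$ satisfies $\int\Omega\le C\Delta^{d/2}$. In the notation of \eqref{eq:D0},
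$$
\E[D_k|\hat{\mathcal G}_k]\le\zeta_kN\sum_{i\ne i'}\frac{w^iw^{i'}}{U^2}\{1+(\widehat F^i-f_{k-1})^2\}\,\Omega(e^i-e^{i'}).
$$
Condition on $\mathcal G_{k-1}$, and drop $w^i$ and $w^{i'}$ from $U$. The remaining inverse square is independent of both blocks and has mean at most $\zeta_k/N^2$. Next,
$$1+(\widehat F^i-f_{k-1})^2\le2\{1+(Z^i-f_{k-1})^2\}\{1+\Lambda^+(u^i)^2\}.$$
Given $y^i$, the law of $e^i$ weighted by $w^i\{1+\Lambda^+(u^i)^2\}$ has a density of $\mathbb L_2(\T^d)$ norm at most $\zeta_k$. This follows from \eqref{eq:aronson} and the conditional Jensen inequality. The same is true of the law of $e^{i'}$ weighted by $w^{i'}$. By Young's inequality, the $(i,i')$ term therefore has mean at most
$$\zeta_kN^{-2}\Delta^{d/2}\,\E_{k-1}[1+(Z^i-f_{k-1})^2].$$
Sum over $i,i'$, and use $Z^i=\widehat F^i-\Lambda^+(u^i)$ and \eqref{eq:spread}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:direct}(ii) and Corollary \ref{cor:sigma}}

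\begin{proof}
Only the lower bounds remain. Let $2\le T\le c_0N$, where $c_0\le1/2$ will be chosen small. Then \eqref{eq:vstar} and \eqref{eq:eps} hold. Put $\mathcal V=\sum_{k<T}\E[\Var(\varepsilon_k|\mathcal G_k)]$. By \eqref{eq:tele} and \eqref{eq:eps},
$$\|\widehat S_T-S_T^l\|_2\ge\mathcal V^{1/2}-CT\tau^{1/2}/N\ge\mathcal V^{1/2}-C(c_0T\tau/N)^{1/2}.$$
It is therefore enough to prove $\mathcal V\ge cT\tau/N$ for all small $c_0$, with $c$ independent of $c_0$.

\emph{Step 1: the variance due to resampling.} Let $1\le k<T$ and $\psi=F+A_k$, and condition on $\hat{\mathcal G}_k$. Put $a_i=\beta_k(x^i)/\|\beta_k\|\in[\zeta_k^{-1},1]$, $z=\hat\mu_k(\beta_k\psi)/\hat\mu_k(\beta_k)$ and $\xi_i=a_i\{\psi(x^i,F^i)-z\}$. The $\xi_i$ are independent, identically distributed and centered, and $\eta_k(\psi)-z=\sum_i\xi_i/\sum_ia_i$. As $\sum_ia_i\le N$, the covariance of $\eta_k(\psi)$ with $\sum_i\xi_i$ is at least $\Var(\xi_1)$. By Cauchy-Schwarz, $\Var(\eta_k(\psi))\ge\Var(\xi_1)/N$. Hence
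\begin{equation}\label{eq:lowvar}
\mathcal V\ge\frac1N\sum_{k=1}^{T-1}\E\big[\zeta_k^{-1}\Var_{\hat\mu_k}(F+A_k)\big].
\end{equation}

\emph{Step 2: a bound of order $T/N$.} With $\psi^i=\widehat F^i+A_k(e^i)$,
$$\Var_{\hat\mu_k}(F+A_k)=\sum_{i<i'}\frac{w^iw^{i'}}{U^2}(\psi^i-\psi^{i'})^2 .$$
Conditioning on $y^i$ and $u^{i'}$, Lemma \ref{lem:nondeg} gives $\E_{k-1}|\psi^i-\psi^{i'}|\ge c$. Also $\E_{k-1}[U^2/(w^iw^{i'})]\le\zeta_kN^2$. By Cauchy-Schwarz, each summand has conditional mean at least $\zeta_k^{-1}N^{-2}$. Since $\E[\zeta_k^{-1}]\ge c$, \eqref{eq:lowvar} gives $\mathcal V\ge cT/N$. This settles the case $\tau\le\tau_0$, for any fixed $\tau_0$. From now on let $\tau>\tau_0\ge2$.

\emph{Step 3: the exact variance grows linearly.} Under the smoothing law, condition on the positions in $\T^d$ at all times $k$ and $k+\Delta$. The terms $s$ are then fixed, and the terms $\Lambda^+$ of different blocks are independent. Given its first point $y$, the rest of block $k$ has smoothing density at least $G^+/\zeta_k$ with respect to its prior law. For any $\psi$, Cauchy-Schwarz and Lemma \ref{lem:nondeg} give $\Ex[G^+\{\Lambda^+-\psi(x_n)\}^2|x_1=y]\ge\zeta_k^{-1}$. Block $k$ thus contributes at least $\zeta_k^{-1}$ to the mean conditional variance, and
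\begin{equation}\label{eq:linear}
\sum_{k<t}\E[\mathcal I_k(\bar\eta_k)]=\E[\Var_{\bar\eta_t}(F)]\ge ct,\qquad t\le T .
\end{equation}

\emph{Step 4: the particle statistics must spread.} The numbers $\kappa$, $1/T$ and $1/N$ are all at most $1/\tau$. Since $\kappa\le1/2$, we also have $N\Delta^{d/2}\le2\kappa$. Sum \eqref{eq:key} over $k<t$, and use \eqref{eq:vstar}, \eqref{eq:linear} and Lemma \ref{lem:dissup}. For $t<T$ we obtain
$$
\E[v_t]+\frac1\tau\sum_{k<T}\E[\zeta_kv_k]\ge t\big\{c-C(\tau/N)^{1/2}-C/\tau\big\}.
$$
For large $\tau_0$ and small $c_0$, the right-hand side is at least $ct/2$. Averaging over $1\le t<T$ gives $\sum_{k<T}\E[\zeta_kv_k]\ge cT\tau$.

Let $\zeta_k'$ be any fixed power of $\vartheta_k$. By Cauchy-Schwarz and \eqref{eq:vstar},
$$
(cT\tau)^2\le\sum_{k<T}\E[v_k/\zeta_k']\;\sum_{k<T}\E[\zeta_k'\zeta_k^2v_k]\le CT\tau\sum_{k<T}\E[v_k/\zeta_k'] .
$$
Now $\Var_{\hat\mu_k}(F+A_k)\ge\frac12\Var_{\hat\mu_k}(F)-\osc(A_k)^2$. Inserting this in \eqref{eq:lowvar}, and using \eqref{eq:forget}, \eqref{eq:crude} and the last display, gives $\mathcal V\ge(c\tau-C)T/N$. Enlarging $\tau_0$ if necessary, we conclude that $\mathcal V\ge cT\tau/N$.
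\end{proof}

\end{document}
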